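# An Auxiliary Problem Algorithm for Generalized Linear Complementarity Problems with Bounded Handicap and Few Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Sun proved that an auxiliary problem algorithm converges to a solution of any solvable monotone generalized linear complementarity problem (GLCP) over a polyhedral cone. We give a variant that needs no monotonicity. On any box containing a solution, it halves a bound on the complementarity gap at each iteration and stops at an exact solution. Suppose that the Hessian of the gap has at most $r$ negative eigenvalues, and that the problem has the $P_*(\kappa)$ property or satisfies a weaker two-point inequality. Then $k$ iterations require at most $c_r(1+\kappa)^{r/2}k$ convex quadratic programs, where $c_r$ depends only on $r$. For rational data of length $L$, such problems are solved exactly in time $c_r(1+\kappa)^{r/2}L^{O(1)}$. Under the randomized Strong Exponential Time Hypothesis, the exponent $r/2$ is optimal for every $r\ge1$.

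**Keywords** GLCP, auxiliary problem method, global convergence, handicap, complexity

## 1 Introduction

Consider affine maps $F(x)=Mx+p$ and $G(x)=Nx+q$, with $M,N\in R^{m\times n}$ and $p,q\in R^m$. Matrices $A\in R^{s\times m}$ and $B\in R^{t\times m}$ determine a polyhedral cone and its dual,

$$\mathcal K=\{v\mid Av\ge0,\ Bv=0\},\qquad \mathcal K^\circ=\{A^\top\lambda_1+B^\top\lambda_2\mid \lambda_1\in R^s_+,\ \lambda_2\in R^t\}.$$

The GLCP asks for $x^*\in R^n$ satisfying

$$F(x^*)\in\mathcal K,\qquad G(x^*)\in\mathcal K^\circ,\qquad F(x^*)^\top G(x^*)=0.\tag{1.1}$$

Its feasible region is $X=\{x\mid F(x)\in\mathcal K,\ G(x)\in\mathcal K^\circ\}$. The gap $f=F^\top G$ is nonnegative on $X$, and its zeros there are the solutions.

Optimization reformulations of (1.1) were developed in [2,3]. Building on [4], Zhang and Sun [1] repeatedly minimize $f$ plus a quadratic proximal term under the feasibility constraints. Their main theorem [1, Theorem 3.1] says that, if $M^\top N$ is positive semidefinite and (1.1) is solvable, the iterates reach a solution or converge to one. It gives no rate.

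Three lines of work go beyond the monotone case.

* **Local methods.** Methods of this type converge R-linearly to a stationary point of any quadratic program that is bounded below [5,6]. Under row sufficiency, stationary points of the gap are solutions [7,8]. That condition makes every feasible problem solvable, so it never holds when $\mathcal K=R^m_+$ and $n<m$. Indeed, all $(p,q)\ge0$ are then feasible, while the solvable $(p,q)$ lie in finitely many subspaces of dimension at most $m+n<2m$.
* **Interior point methods.** The standard square LCP with a $P_*(\kappa)$ matrix is solvable in time polynomial in the input length and the handicap $\kappa$ [9]. E.-Nagy and Végh [10] replaced $\kappa$ by its best value under rescaling. Ma, Végh and Vladu [11] reduced the dependence to $\sqrt{1+\kappa}$, up to a logarithm. These methods use a central path, which a general GLCP need not have.
* **Global methods.** Enumeration solves (1.1) with $2^s$ linear programs. For a quadratic program with $r$ negative eigenvalues, Vavasis [12] reaches relative accuracy $\varepsilon$ with a number of convex programs that grows like $\varepsilon^{-r/2}$. Exact minimization is NP-hard already for $r=1$ [13]. Branch and bound can achieve logarithmic dependence on $1/\varepsilon$, but its constants depend on the conditioning of the instance [14].

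We replace positive semidefiniteness by the inequality

$$(x-x')^\top M^\top N(x-x')\ \ge\ -4\kappa\,[f(x)+f(x')]\qquad(x,x'\in X),\tag{1.2}$$

where $\kappa\ge0$ is arbitrary. The hypothesis of [1] gives $\kappa=0$, and the $P_*(\kappa)$ property implies (1.2).

The paper makes two contributions. First, we give an auxiliary problem algorithm that solves every solvable GLCP. If (1.2) holds and $M^\top N+N^\top M$ has at most $r$ negative eigenvalues, it reduces its bound on the gap by a factor $\varepsilon$ using $O_r((1+\kappa)^{r/2}\log(1/\varepsilon))$ convex programs (Theorem 3.1). This count is independent of the dimensions, of $p$ and $q$, and of error bound constants. It yields an exact polynomial-time algorithm for fixed $r$ and polynomially bounded $\kappa$ (Theorem 4.1). To our knowledge, this class of GLCPs was not known to be tractable. Second, we show that the exponent $r/2$ cannot be lowered unless the randomized Strong Exponential Time Hypothesis fails (Theorem 4.2).

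The gain concerns the general nonmonotone GLCP. A monotone problem is a single convex program, and for square sufficient LCPs we claim no improvement over [11].

Several ingredients are borrowed. Gridding the concave directions comes from [12], and the determinant exchange step is the barycentric spanner procedure of Awerbuch and Kleinberg [15]. The lower bound combines the positional encoding of [13] with local marginal variables in the style of Sherali and Adams [16]. The new step in the algorithm is to rebuild the proximal term at each iteration from $r+1$ feasible points, so that (1.2) alone controls the size of the grid.

We write $a^+=\max\{a,0\}$ and denote the Euclidean norm by $\|\cdot\|$. Linear programs are counted among convex quadratic programs.

## 2 A reformulation of the GLCP

As in [1], put $y=(x,\lambda_1,\lambda_2)$ and

$$\bar\Omega=\{y\mid AF(x)\ge0,\ BF(x)=0,\ \lambda_1\ge0,\ G(x)=A^\top\lambda_1+B^\top\lambda_2\}.$$

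Regard $f$ as a function of $y$, and define

$$u(y)=AF(x),\qquad v(y)=\lambda_1,\qquad Q(y)=x^\top M^\top Nx,$$

$$T(y,y')=F(x)^\top G(x')+F(x')^\top G(x).$$

The function $T$ is symmetric and affine in each argument. For all $y,y'$,

$$T(y,y)=2f(y),\qquad Q(y-y')=f(y)+f(y')-T(y,y').\tag{2.1}$$

For $y,y'\in\bar\Omega$ we have $F(x)^\top G(x')=u(y)^\top v(y')\ge0$. The solutions of (1.1) are exactly the $x$-parts of the zeros of $f$ on $\bar\Omega$.

Fix $\rho>0$ such that the polytope $\Omega=\{y\in\bar\Omega\mid\|y\|_\infty\le\rho\}$ is nonempty, and let $\Omega^*=\{y\in\Omega\mid f(y)=0\}$. We need (1.2) only on this polytope.

**Assumption 2.1.** There is $\kappa\ge0$ such that $Q(y-y')\ge-4\kappa[f(y)+f(y')]$ for all $y,y'\in\Omega$.

With $\theta=1+4\kappa$, identity (2.1) turns the assumption into

$$0\le T(y,y')\le\theta\,[f(y)+f(y')]\qquad(y,y'\in\Omega).\tag{2.2}$$

The next lemma is the usual device for rounding to a complementary face. For $J\subseteq\{1,\dots,s\}$, let

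$$\chi_J=\sum_{i\in J}u_i+\sum_{i\notin J}v_i,\qquad J(y)=\{i\mid u_i(y)\le v_i(y)\}.$$

Every zero of $\chi_J$ in $\Omega$ lies in $\Omega^*$. Let $\delta$ be the least positive number among the values $\min_\Omega\chi_J$, with $\delta=1$ if there is none.

**Lemma 2.1** For $y\in\Omega$ we have $\chi_{J(y)}(y)\le\sqrt{sf(y)}$. In particular, $sf(y)<\delta^2$ implies $\min_\Omega\chi_{J(y)}=0$.

**Proof.** By the Cauchy–Schwarz inequality, $\sum_i\min\{u_i,v_i\}\le\sum_i\sqrt{u_iv_i}\le\sqrt{s\,u^\top v}$. ∎

Following [9], we say that the GLCP has the *$P_*(\kappa)$ property* if

$$\xi^\top M^\top N\xi\ge-4\kappa\sum_{i=1}^s\big((AM\xi)_i(\zeta_1)_i\big)^+$$

whenever $BM\xi=0$ and $N\xi=A^\top\zeta_1+B^\top\zeta_2$. This property does not involve $p$ or $q$.

**Lemma 2.2** Assumption 2.1 holds in each of the following cases.

(i) $M^\top N$ is positive semidefinite. Here $\kappa=0$.

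(ii) The GLCP has the $P_*(\kappa)$ property. Here (1.2) holds with the same $\kappa$ for all $p,q$.

(iii) The GLCP has a unique solution $x^*$, and $\Omega^*\ne\emptyset$. Here $\kappa$ may depend on all the data and on $\rho$.

**Proof.** Case (i) is immediate. For (ii), apply the property to $y-y'$ with $y,y'\in\bar\Omega$, and use $((u_i-u_i')(v_i-v_i'))^+\le u_iv_i+u_i'v_i'$.

For (iii), note that each $J$ has a constant $c_J$ with $\operatorname{dist}(y,\Omega^*)\le c_J\chi_J(y)$ on $\Omega$. If $\min_\Omega\chi_J=0$, this is Hoffman's error bound for a consistent linear system [17]. Otherwise it follows from $\chi_J\ge\delta$ and the boundedness of $\Omega$. Lemma 2.1 now gives $\|x-x^*\|^2\le c_0f(y)$ on $\Omega$ for some $c_0$. Hence $|Q(y-y')|\le2c_0\|M^\top N\|[f(y)+f(y')]$. ∎

The algorithm of [1] can fail under Assumption 2.1, so it has to be modified.

**Example 2.1** Let $\mathcal K=R^2_+$, $F(x)=(x,3x)$ and $G(x)=(x,1-x)$, with $x\in R$. This problem has the $P_*(1/2)$ property, $X=[0,1]$ and $f=3x-2x^2$. Its only solution is $0$. Since $f'(1)=-1$, the point $1$ is stationary on $X$. It is therefore fixed by every proximal step whose subproblem is strictly convex.

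We now isolate the nonconvex part of $f$. Let $\mathcal D$ be the linear span of $\Omega-\Omega$. In this section and the next, $r$ denotes the number of negative squares in a diagonalization of $Q$ on $\mathcal D$. It is at most the number of negative eigenvalues of $M^\top N+N^\top M$.

The coordinates belonging to the negative squares define a linear map $C$, which we extend to the whole space, such that

$$C(\mathcal D)=R^r,\qquad Q\ge0\ \text{ on }\mathcal D\cap\ker C.$$

Both $\mathcal D$ and $C$ are computed once, in advance. The vectors $c(y)=(1,Cy)$, $y\in\Omega$, span $R^{r+1}$.

A *frame* is a tuple $Z=(z_0,\dots,z_r)$ of points of $\Omega$ such that $c(z_0),\dots,c(z_r)$ are linearly independent. It determines affine functions $\alpha_j,\beta_j$ by

$$c(y)=\sum_{j=0}^r\alpha_j(y)c(z_j),\qquad \beta_j(y)=T(z_j,y)-\frac12\sum_{l=0}^r\alpha_l(y)T(z_j,z_l).\tag{2.3}$$

**Theorem 2.1** For every frame, the function $f-\sum_{j=1}^r\alpha_j(\beta_j-\beta_0)$ is convex on the affine hull of $\Omega$.

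**Proof.** The first coordinate of $c$ gives $\sum_{j=0}^r\alpha_j=1$. Put $\bar y=\sum_j\alpha_j(y)z_j$. On the affine hull of $\Omega$, the affine map $y\mapsto y-\bar y$ takes values in $\mathcal D\cap\ker C$. Thus $Q(y-\bar y)$ is convex there. By (2.1),

$$f(y)-Q(y-\bar y)=T(\bar y,y)-\tfrac12T(\bar y,\bar y)=\sum_{j=0}^r\alpha_j\beta_j=\beta_0+\sum_{j=1}^r\alpha_j(\beta_j-\beta_0).$$

Since $\beta_0$ is affine, the result follows. ∎

## 3 The auxiliary problem method and its convergence

For $\varepsilon>0$, an *$\varepsilon$-model* is a function $h=\min_{w\in W}h_w$ with the following properties:

* $W$ is finite, and each $h_w$ is a quadratic function that is convex on the affine hull of $\Omega$;
* $h\ge f$ on $\Omega$, and $h\le\varepsilon$ on $\Omega^*$.

Our auxiliary problems are the convex quadratic programs

$$\min\ h_w(y)-\ell(y)\qquad\text{s.t. } y\in\Omega,\tag{3.1}$$

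where $\ell$ is affine. Call $\ell$ *dominated* if $|\ell|\le\varepsilon+h$ on $\Omega$. Domination is tested by solving (3.1) for $\pm\ell$ and all $w\in W$, which takes $2|W|$ problems. A failed test supplies a point $y\in\Omega$ with

$$|\ell(y)|>\varepsilon+h(y)\ge\varepsilon+f(y).\tag{3.2}$$

**Algorithm 3.1**

**Step 1.** Choose $\varepsilon_0>0$ with $f\le\varepsilon_0$ on $\Omega$. For $j=0,\dots,r$, take a nonzero linear form $\omega_j$ on $R^{r+1}$ that vanishes at $c(z_0),\dots,c(z_{j-1})$, and let $z_j$ maximize $|\omega_j(c(y))|$ over $\Omega$. Set $h\equiv\varepsilon_0$, $\varepsilon=\varepsilon_0$, $\sigma=1$ and $k=0$.

**Step 2.** Let $y^k$ minimize $h$ over $\Omega$. If $h(y^k)>\varepsilon$, stop and report $\Omega^*=\emptyset$. Otherwise minimize $\chi_{J(y^k)}$ over $\Omega$. If the minimum is zero, stop and return a minimizer.

**Step 3.** For the current frame, put

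$$g_j=\varepsilon+f(z_j),\qquad \phi_j=\tfrac12g_j\alpha_j\qquad(0\le j\le r).$$

If some $\phi_j$ is not dominated, replace that $z_j$ by the point supplied by the test and repeat Step 3.

**Step 4.** Renumber the frame so that $g_0=\min_jg_j$. Double $\sigma$ zero or more times, until all the functions

$$\psi_j=\frac{\varepsilon\,(\beta_j-\beta_0)}{\sigma g_j}\qquad(1\le j\le r)$$

are dominated.

**Step 5.** Cut $[-4\varepsilon,4\varepsilon]$ into $\lceil4\sqrt{r\sigma}\,\rceil$ equal intervals. Let $W$ consist of the vectors in $R^r$ whose coordinates are midpoints of these intervals, and put

$$h_w(y)=f(y)+\frac{\sigma}{2\varepsilon}\sum_{j=1}^r\big(\phi_j(y)-\psi_j(y)-w_j\big)^2.\tag{3.3}$$

For $r=0$, take $f$ as the only piece. Set $h=\min_{w\in W}h_w$. Then halve $\varepsilon$, increase $k$ by one and go to Step 2.

As in [1], each function (3.3) is the gap plus a proximal term. Here the term has rank at most $r$, it changes with the frame, and several centres $w$ are tried. The algorithm does not use the value of $\kappa$.

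**Lemma 3.1** The tuple $Z$ is always a frame. For $k\ge1$, Step 3 makes at most $(r+1)^2k$ replacements during the first $k$ iterations.

**Proof.** Write $D(Z)=|\det(c(z_0),\dots,c(z_r))|$, and let $Z^0$ be the tuple from Step 1. Since $c(\Omega)$ spans $R^{r+1}$, the forms can be scaled so that $\omega_j(c(z_j))=1$. Then $|\omega_j|\le1$ on $c(\Omega)$.

For $Z^0$, the matrix $(\omega_j(c(z_l)))_{j,l}$ is triangular with unit diagonal. For any other tuple in $\Omega$, its entries lie in $[-1,1]$. Thus $Z^0$ is a frame, and $D(Z)\le(r+1)!\,D(Z^0)$ for every tuple $Z$.

Consider the potential

$$V=D(Z)\Big/\prod_{j=0}^r\big(\varepsilon+f(z_j)\big).$$

Halving $\varepsilon$ increases $V$. By (2.3) and (3.2), replacing $z_j$ by $y$ multiplies $V$ by

$$\frac{g_j|\alpha_j(y)|}{\varepsilon+f(y)}=\frac{2|\phi_j(y)|}{\varepsilon+f(y)}>2.\tag{3.4}$$

In particular, $Z$ remains a frame. Initially $V\ge D(Z^0)(2\varepsilon_0)^{-r-1}$. During the first $k$ iterations, $V\le(r+1)!\,D(Z^0)(2^{1-k}\varepsilon_0)^{-r-1}$. The number of replacements is therefore at most $(r+1)k+\log_2(r+1)!\le(r+1)^2k$. ∎

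**Lemma 3.2** Step 4 always ends, and at the start of iteration $k$ the function $h$ is a $2^{-k}\varepsilon_0$-model.

**Proof.** Since $\Omega$ is bounded, $|\psi_j|\le\varepsilon$ on $\Omega$ for large $\sigma$. Hence Step 4 ends.

The initial $h$ is an $\varepsilon_0$-model. Suppose that the current $h$ is an $\varepsilon$-model, and consider the functions (3.3). They are at least $f$. Since $\alpha_j(\beta_j-\beta_0)=(2\sigma/\varepsilon)\phi_j\psi_j$,

$$h_w=\Big[f-\sum_{j=1}^r\alpha_j(\beta_j-\beta_0)\Big]+\frac\sigma{2\varepsilon}\sum_{j=1}^r\Big[(\phi_j+\psi_j)^2-2w_j(\phi_j-\psi_j)+w_j^2\Big].$$

By Theorem 2.1, this is convex on the affine hull of $\Omega$.

Let $y^*\in\Omega^*$. If $r=0$, the new model vanishes at $y^*$. If $r\ge1$, domination and $h(y^*)\le\varepsilon$ give $|\phi_j(y^*)|\le2\varepsilon$ and $|\psi_j(y^*)|\le2\varepsilon$. So some $w\in W$ satisfies $|\phi_j(y^*)-\psi_j(y^*)-w_j|\le\varepsilon/\sqrt{r\sigma}$ for all $j$. For this $w$,

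$$h_w(y^*)\le\frac\sigma{2\varepsilon}\cdot r\cdot\frac{\varepsilon^2}{r\sigma}=\frac\varepsilon2.\qquad∎$$

The next lemma is the only place where the analysis needs Assumption 2.1. It shows that the grids stay bounded as $\varepsilon\to0$.

**Lemma 3.3** Under Assumption 2.1, Step 4 doubles $\sigma$ only when $\sigma<2(r+2)\theta$. Every model has at most

$$\Gamma=\big(9(r+1)\big)^r(1+4\kappa)^{r/2}$$

pieces.

**Proof.** For $a,b\ge0$ we have $a+b\le(\varepsilon+a)(\varepsilon+b)/\varepsilon$. Fix $y\in\Omega$ and put $H=\varepsilon+h(y)\ge\varepsilon+f(y)$. By (2.2),

$$0\le T(z_j,y)\le\theta g_jH/\varepsilon,\qquad 0\le T(z_j,z_l)\le\theta g_jg_l/\varepsilon.$$

After Step 3 every $\phi_l$ is dominated, so $|\alpha_l(y)|\le2H/g_l$. Substituting into (2.3) gives

$$|\beta_j(y)|\le\frac{\theta g_jH}\varepsilon+\frac12\sum_{l=0}^r\frac{2H}{g_l}\cdot\frac{\theta g_jg_l}\varepsilon=\frac{(r+2)\theta g_jH}\varepsilon.$$

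Since $g_0\le g_j$, it follows that $|\psi_j(y)|\le2(r+2)\theta H/\sigma$. All $\psi_j$ are thus dominated once $\sigma\ge2(r+2)\theta$.

Consequently $\sigma<4(r+2)\theta$ throughout, and

$$\lceil4\sqrt{r\sigma}\,\rceil\le8(r+1)\sqrt\theta+1\le9(r+1)\sqrt\theta.\qquad∎$$

**Theorem 3.1** Let $M,N,p,q$ and the polyhedral cone $\mathcal K$ be arbitrary, with $\Omega\ne\emptyset$.

(i) Algorithm 3.1 stops no later than the first iteration $k$ with $2^{-k}s\varepsilon_0<\delta^2$. If $\Omega^*\ne\emptyset$, it returns a point whose $x$-part solves the GLCP. Otherwise it reports $\Omega^*=\emptyset$.

(ii) If $\Omega^*\ne\emptyset$, every iterate satisfies $0\le f(y^k)\le2^{-k}\varepsilon_0$.

(iii) Under Assumption 2.1, Step 1 and the first $k\ge1$ iterations together solve at most

$$8(r+1)^3\big(9(r+1)\big)^r(1+4\kappa)^{r/2}\,k$$

convex quadratic programs, all with feasible set $\Omega$.

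**Proof.** Each iteration is finite by Lemmas 3.1 and 3.2. If $\Omega^*\ne\emptyset$, Lemma 3.2 gives

$$f(y^k)\le h(y^k)=\min_\Omega h\le2^{-k}\varepsilon_0.$$

This proves (ii) and shows that a report of emptiness is always correct. Any returned point is a zero of some $\chi_J$, so it lies in $\Omega^*$.

If emptiness is not reported at iteration $k$, then $f(y^k)\le2^{-k}\varepsilon_0$. When $2^{-k}s\varepsilon_0<\delta^2$, Lemma 2.1 makes the second test of Step 2 succeed. This proves (i).

For (iii), we count the programs step by step, using $|W|\le\Gamma$.

* Step 1 solves $2(r+1)$ programs.
* Step 2 solves at most $(\Gamma+1)k$.
* By Lemma 3.1, Step 3 runs at most $2(r+1)^2k$ rounds of tests. Each round costs at most $2(r+1)\Gamma$ programs.
* The successful rounds of Step 4 cost at most $2r\Gamma k$.
* Failed rounds of Step 4 occur only if $r\ge1$. A round with parameter $\sigma$ uses a model with at most $(5\sqrt{r\sigma})^r$ pieces, because $\sigma$ never decreases. The failing values of $\sigma$ are distinct powers of two below $2(r+2)\theta$. Summing the geometric series bounds their total cost by $8r\big(5\sqrt{2r(r+2)\theta}\big)^r\le8r\Gamma$.

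The sum is at most $[4(r+1)^3+12r+4]\Gamma k\le8(r+1)^3\Gamma k$. ∎

**Remark 3.1** No bound on a solution has to be known. If $\Omega$ is empty or the algorithm reports $\Omega^*=\emptyset$, double $\rho$ and restart. For every solvable GLCP, this ends at a solution after finitely many restarts. Under (1.2), the bound in (iii) is the same for each run. The hypothesis of [1] corresponds to $r=\kappa=0$.

## 4 Computational complexity

In this section the data are rational, with binary encoding length $L$, and $r$ is an upper bound on the number of negative eigenvalues of $M^\top N+N^\top M$. We write $\operatorname{poly}(L)$ for polynomials that do not depend on $r$ or $\kappa$.

We use three standard facts. Rational convex quadratic programs can be solved exactly in polynomial time [18]. A nonempty rational polyhedron contains a point of polynomial encoding length, and all its vertices have such length. A rational point of a rational polytope can be written as a convex combination of affinely independent vertices in polynomial time. For the last two facts, see [19].

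**Theorem 4.1** There is a deterministic algorithm that decides whether a rational GLCP is solvable and finds an exact solution if it is. The algorithm is not given $\kappa$. On instances satisfying (1.2), in particular those with the $P_*(\kappa)$ property, it runs in time

$$\big(9(r+1)\big)^r(1+4\kappa)^{r/2}\operatorname{poly}(L).$$

**Proof.** The zeros of $f$ on $\bar\Omega$ form the union of the polyhedra $\{y\in\bar\Omega\mid\chi_J(y)=0\}$. We can therefore choose $\rho=2^{\operatorname{poly}(L)}$ so that the GLCP is solvable exactly when $\Omega^*\ne\emptyset$.

Linear programming tests whether $\Omega$ is empty and finds its affine hull. Symmetric Gaussian elimination then gives a rational $C$. Take $\varepsilon_0=2^{\operatorname{poly}(L)}$, and choose vertices in Step 1. Each $\chi_J$ is minimized at a vertex, so $\delta\ge2^{-\operatorname{poly}(L)}$. By Theorem 3.1(i), there are $\operatorname{poly}(L)$ iterations, and $\varepsilon\ge2^{-\operatorname{poly}(L)}$ throughout.

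It remains to control the encoding length of the frame. We round each new frame point so that the factor in (3.4) stays above $3/2$. The potential $V$ then still increases, so

$$D(Z)\ge D(Z^0)\big(\varepsilon/(2\varepsilon_0)\big)^{r+1}\ge2^{-\operatorname{poly}(L)}.$$

By Cramer's rule, the coefficients of the $\alpha_j$ are at most $2^{\operatorname{poly}(L)}$ in absolute value. This bound does not depend on the encoding length of the current frame. Hence the function

$$g_j|\alpha_j|-\tfrac32(\varepsilon+f)$$

has Lipschitz constant $2^{\operatorname{poly}(L)}$ on $\Omega$. By (3.4), it exceeds $\varepsilon/2$ at the point $y$ supplied in Step 3.

Write $y$ as a convex combination of affinely independent vertices. Round the coefficients to nonnegative multiples of a sufficiently small $2^{-\operatorname{poly}(L)}$, keeping their sum equal to one. The resulting point lies in $\Omega$ and has encoding length $\operatorname{poly}(L)$. The displayed function is still positive there, so we use this point as the new $z_j$.

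This change at most doubles the bound of Lemma 3.1. It does not affect Lemmas 3.2 and 3.3 or Theorem 3.1(i). Moreover $\sigma\le2^{\operatorname{poly}(L)}$, because $\psi_j$ is dominated once $\sigma\ge\max_\Omega|\beta_j-\beta_0|/g_j$. All auxiliary problems therefore have encoding length $\operatorname{poly}(L)$, and the count in Theorem 3.1(iii), at most doubled, gives the result. ∎

The randomized Strong Exponential Time Hypothesis (SETH) states that for every $\eta>0$ there is $k$ such that no bounded-error randomized algorithm decides satisfiability of $k$-CNF formulas with $\nu$ variables in time $O(2^{(1-\eta)\nu})$. Calabro, Impagliazzo, Kabanets and Paturi [20] proved that it implies the same statement for formulas promised to have at most one satisfying assignment.

**Theorem 4.2** Assume SETH, and fix an integer $r\ge1$ and $0<\eta<r/2$. Consider solvable rational GLCPs with $\mathcal K=R^m_+$, the $P_*(\kappa)$ property, and at most $r$ negative eigenvalues of $M^\top N+N^\top M$. No bounded-error randomized algorithm, even one given $\kappa$, finds a solution of every such problem in time $(1+\kappa)^{r/2-\eta}L^{O(1)}$.

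**Proof.** Fix $k\ge3$ and an integer $b\ge k+1$ to be chosen later. Implied multiplicative constants may depend on $r,k,b$. Take a $k$-CNF formula with $\nu$ variables and exactly one satisfying assignment.

*Construction.* Add fewer than $rb$ variables, forced to be false, and split all variables into $rb$ equal blocks. Index the blocks by $(e,j)$, where $1\le e\le r$ and $1\le j\le b$. An assignment to a block is a digit in $\{0,\dots,K-1\}$, where $K^{rb}=O(2^\nu)$.

Let $S$ range over all sets of $k+1$ blocks. Let $\mathcal A_S\subseteq\{0,\dots,K-1\}^S$ consist of the assignments that satisfy every clause lying within $S$. Introduce real unknowns $\mu_S(a)$ for $a\in\mathcal A_S$, subject to the linear equations

$$\sum_a\mu_S(a)=1,\qquad \mu_S\text{ and }\mu_{S'}\text{ have the same marginal on }S\cap S'.\tag{4.1}$$

Parametrize the solutions of (4.1) affinely as $\mu=\mu(x)$, $x\in R^n$.

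Each block lies in $n_1=\binom{rb-1}{k}$ of the sets $S$, and each pair of blocks in $n_2=\binom{rb-2}{k-1}$ of them. Note that $n_1/n_2\le rb$. Put $\Lambda=8rbK$ and define quadratic forms

$$P_S(d)=\sum_{(e,l)\in S}\Lambda^{2l}d_{el}^2+\frac{2n_1}{n_2}\sum_{\substack{(e,j),(e,l)\in S\\ j<l}}\Lambda^{j+l}d_{ej}d_{el}.$$

Comparing coefficients gives

$$\sum_SP_S(d)=n_1\sum_{e=1}^r\Big(\sum_{j=1}^b\Lambda^jd_{ej}\Big)^2.\tag{4.2}$$

Let $d=a-a'$ for distinct $a,a'\in\mathcal A_S$. Its entries are integers of absolute value below $K$. For fixed $(e,l)$, the mixed terms of $P_S(d)$ with $j<l$ have total absolute value at most

$$2rb\cdot2\Lambda^{2l-1}K|d_{el}|\le\tfrac12\Lambda^{2l}d_{el}^2.$$

Hence $P_S(a-a')\ge\Lambda^2/2\ge1$.

The GLCP has one coordinate for each $S$ and each ordered pair $a\ne a'$ in $\mathcal A_S$:

$$F_{S,a,a'}(x)=P_S(a-a')\,\mu_S(a),\qquad G_{S,a,a'}(x)=\mu_S(a').$$

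A point $x$ is a solution exactly when every $\mu_S$ is a unit point mass. By (4.1), such masses are the restrictions of one global assignment, and that assignment satisfies the formula. Conversely, the satisfying assignment gives a solution.

*Negative eigenvalues.* A direction $\xi\in R^n$ changes $\mu$ by a family $\Delta=(\Delta_S)$ with matching marginals and $\sum_a\Delta_S(a)=0$. For a block $i$, the number $\bar d_i=\sum_aa_i\Delta_S(a)$ is the same for all $S$ containing $i$. Since $\Delta_S$ has total mass zero,

$$\sum_{a,a'}P_S(a-a')\Delta_S(a)\Delta_S(a')=-2P_S(\bar d).$$

Together with (4.2), this gives

$$\xi^\top M^\top N\xi=-2n_1\sum_{e=1}^r\Big(\sum_{j=1}^b\Lambda^j\bar d_{ej}\Big)^2.\tag{4.3}$$

Thus there are at most $r$ negative eigenvalues.

*Handicap.* Let $\tau_S=\frac12\|\Delta_S\|_1$. The case $\Delta=0$ is trivial, so scale $\xi$ to make $\max_S\tau_S=1$. We claim that

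$$\Pi:=\sum_S\sum_{a\ne a'}\big(\Delta_S(a)\Delta_S(a')\big)^+\ge\frac1{256}.\tag{4.4}$$

Suppose not. Let $a_S$ and $a_S'$ be positions of a largest and a smallest entry of $\Delta_S$. The positive entries of $\Delta_S$ sum to $\tau_S$. Their products over distinct ordered pairs therefore sum to at least

$$\tau_S\big(\tau_S-\Delta_S(a_S)\big)\ge\big(\tau_S-\Delta_S(a_S)\big)^2.$$

So $\tau_S-\Delta_S(a_S)<1/16$, and likewise $\tau_S+\Delta_S(a'_S)<1/16$. Write $\mathbf 1_a$ for a unit point mass and put $E_S=\tau_S(\mathbf 1_{a_S}-\mathbf 1_{a'_S})$. Then $\|\Delta_S-E_S\|_1<1/4$. Consequently, the marginals of $E_S$ and $E_{S'}$ on any common set of blocks differ by less than $1/2$ in $\ell_1$ norm.

Choose $S_0$ with $\tau_{S_0}=1$, and a block $i\in S_0$ on which $a_{S_0}$ and $a'_{S_0}$ differ. The marginal of $E_{S_0}$ on $i$ has norm $2$. For every $S\ni i$, the marginal of $E_S$ on $i$ therefore has norm above $3/2$. Thus $\tau_S>3/4$, and $a_S,a'_S$ differ on $i$.

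Now let $S$ and $S'$ both contain $i$. The marginals of $E_S$ and $E_{S'}$ on $S\cap S'$ each have exactly one positive and one negative entry, both of absolute value above $3/4$. As the marginals differ by less than $1/2$, the positions of these entries coincide.

Hence the $a_S$ with $S\ni i$ fit together into one global assignment, and the $a'_S$ fit together into another. The two differ on $i$. Every clause lies within some $S\ni i$, so both satisfy the formula. This contradicts uniqueness and proves (4.4).

Since $P_S(a-a')\ge1$, the positive parts of the coordinatewise products of $M\xi$ and $N\xi$ sum to at least $\Pi$. Also $|\bar d_i|\le K$, so (4.3) is at least $-8n_1r\Lambda^{2b}K^2$. The GLCP therefore has the $P_*(\kappa)$ property with

$$\kappa=512\,n_1r\Lambda^{2b}K^2=O(K^{2b+2}).$$

*Running time.* The instance has $O(K^{2k+2})$ coordinates. Its encoding length and construction time are $O(K^{c_1k})$ for an absolute constant $c_1$.

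Suppose an algorithm as in the statement exists, with exponent $c_2\ge1$ on $L$. Choose $b$ so that also $b\eta\ge r+c_1c_2k$. We then find the satisfying assignment in time

$$O\big(K^{(b+1)(r-2\eta)+c_1c_2k}\big)=O\big(K^{b(r-\eta)}\big)=O\big(2^{(1-\eta/r)\nu}\big).$$

Given a formula with at most one satisfying assignment, run this procedure for that much time and accept only if it produces a satisfying assignment. The saving $\eta/r$ is the same for every $k$. By [20], this contradicts SETH. ∎

For each fixed $r\ge1$, Theorems 4.1 and 4.2 thus determine the best exponent of $\kappa$, assuming SETH. We do not claim that the factor $(9(r+1))^r$ is optimal.

## References

[1] D. Zhang and H. Sun, The auxiliary problem algorithm for generalized linear complementarity problem over a polyhedral cone, First International Symposium on Optimization and Systems Biology, Beijing, 2007.

[2] R. Andreani, A. Friedlander and S.A. Santos, On the resolution of the generalized nonlinear complementarity problem, SIAM J. Optim., 2001, 12:303–321.

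[3] Y.J. Wang, F.M. Ma and J.Z. Zhang, A nonsmooth L-M method for solving the generalized nonlinear complementarity problem over a polyhedral cone, Appl. Math. Optim., 2005, 52:73–92.

[4] M.C. Ferris and O.L. Mangasarian, Error bounds and strong upper semicontinuity for monotone affine variational inequalities, Ann. Oper. Res., 1993, 47:293–305.

[5] Z.-Q. Luo and P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, SIAM J. Optim., 1992, 2:43–54.

[6] T.H. Cuong, Y. Lim and N.D. Yen, Convergence of a solution algorithm in indefinite quadratic programming, arXiv:1810.02044, 2018.

[7] R.W. Cottle, J.-S. Pang and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, Linear Algebra Appl., 1989, 114/115:231–249.

[8] M.S. Gowda, On the extended linear complementarity problem, Math. Program., 1996, 72:33–50.

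[9] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, LNCS 538, Springer, 1991.

[10] M. E.-Nagy and L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

[11] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[12] S.A. Vavasis, Approximation algorithms for indefinite quadratic programming, Math. Program., 1992, 57:279–311.

[13] P.M. Pardalos and S.A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, J. Global Optim., 1991, 1:15–22.

[14] A. Wechsung, S.D. Schaber and P.I. Barton, The cluster problem revisited, J. Global Optim., 2014, 58:429–438.

[15] B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. System Sci., 2008, 74:97–114.

[16] H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math., 1990, 3:411–430.

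[17] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards, 1952, 49:263–265.

[18] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys., 1980, 20(5):223–228.

[19] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[20] C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi, The complexity of Unique k-SAT: an isolation lemma for k-CNFs, J. Comput. System Sci., 2008, 74:386–393.
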